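# EXPONENTIAL DIVERGENCE OF BACKWARD CVaR HEDGING IN THE BLACK–SCHOLES MODEL

Claude

*Autonomous unpublished manuscript*

The backward hedging strategy of Bardou, Frikha, and Pagès chooses each position so as to minimize the conditional value-at-risk (CVaR) of the remaining loss, given all later positions. We study this strategy in the driftless Black–Scholes model, at any confidence level $\alpha\in[0.95,1)$. We construct a single path-dependent claim, continuous and with values in $[0,1]$, whose CVaR after backward hedging grows exponentially with the number of trading dates. No bounded claim gives faster than exponential growth. For the same claim, hedging by martingale decomposition converges to perfect replication. We also show that an exponentially small perturbation of a bounded claim known before maturity can force the backward hedge, with high probability, to follow any prescribed strategy of subexponential size until that claim is known.

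KEY WORDS: CVaR, time consistency, equilibrium strategy, discrete hedging, lower bound.

## 1. INTRODUCTION

In a complete market, one expects a sensible discrete hedging rule to approach replication as trading becomes more frequent. At the very least, a rule that minimizes risk at every date should not turn a bounded liability into an arbitrarily large one. We show that both expectations fail for a natural time-consistent version of CVaR hedging.

Throughout the paper, the interest rate is zero and the price is
$$X_t=X_0\exp(\sigma W_t-\sigma^2t/2),\qquad 0\le t\le T,$$
where $X_0,\sigma>0$ and $W$ is a Brownian motion with filtration $(\mathcal F_t)$. Trading takes place at the dates $t_\ell=\ell T/M$. We set $\mathcal G_\ell=\mathcal F_{t_\ell}$ and $\Delta X_\ell=X_{t_\ell}-X_{t_{\ell-1}}$. For a loss $L$, Bardou, Frikha, and Pagès (2016) consider the problem
$$\inf_{\theta\ \text{predictable}}\mathrm{CVaR}_\alpha\Big(L-\sum_{\ell=1}^M\theta_\ell\Delta X_\ell\Big).\tag{1.1}$$
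Since it is hard to solve for large $M$, they propose time-consistent substitutes. A *backward hedge* (B.H., their Section 3.3.2) is a predictable process such that, a.s. for $\ell=M,\dots,1$,
$$\theta_\ell\in\operatorname*{Arg\,min}_{\theta\in\mathbb R}\ \mathcal G_{\ell-1}\text{-}\mathrm{CVaR}_\alpha\Big(L-\sum_{k>\ell}\theta_k\Delta X_k-\theta\Delta X_\ell\Big).\tag{1.2}$$
A *martingale decomposition hedge* (M.D.H., their problem (3.25)) is defined in the same way, with $L-\sum_{k>\ell}\theta_k\Delta X_k$ replaced by $\mathbb E[L|\mathcal G_\ell]-\mathbb E[L|\mathcal G_{\ell-1}]$. Those authors point out that the suboptimality of B.H. may accumulate over the dates, but give no bound on it. In their experiment with 52 dates, its CVaR is about 11% above that of M.D.H.

The recursion (1.2) is consistent planning in the sense of Strotz (1955); see Björk and Murgoci (2014) for the general theory. For the variance, it leads to a tractable hedge (Basak and Chabakauri 2012). Desmettre (2026) proves convergence of grid equilibria for a class of controlled diffusions. For mean–CVaR investment, Cui et al. (2019) compute time-consistent strategies, and Forsyth (2020) finds numerically that they compare unfavorably with precommitment. These two papers are the closest to our question.

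Other works quantify the defects of different substitutes for the static CVaR. Rudloff, Street, and Valladão (2014) treat repeated reoptimization, and Iancu, Petrik, and Subramanian (2015) treat nested risk measures. Hau et al. (2023) treat decompositions in the risk level. We know of no earlier result showing that the equilibrium CVaR hedge of a fixed bounded claim can diverge.

We prove two results for $\alpha\in[0.95,1)$, the range that Bardou et al. describe as usual. The first gives a continuous functional $L\in[0,1]$ of the price path, not depending on $M$, with the following behavior for large $M$.

| Strategy | CVaR of the resulting loss |
|---|---|
| No hedging | at most $1$ |
| M.D.H. | tends to $\mathbb E[L]$ |
| Any B.H. | between $e^{cM}$ and $(1-\alpha)^{-M}$ |

The second shows that an exponentially small change in a bounded claim known at a time $T'<T$ can make B.H. follow an essentially arbitrary strategy up to $T'$. Both results concern the exact recursion (1.2), so finer quantization or longer simulation cannot remove the failure. The claims are specially constructed, and the constant $c$ is not optimized. We assert nothing about unperturbed vanilla options.

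Section 2 gives general properties of the two strategies and states the results. Section 3 builds bounded claims whose hedged loss has an atom exponentially far away. Section 4 deduces the results. The main induction step is proved in the Appendix.

Notations:

- $p=1-\alpha\in(0,1/20]$, $\mathbb E_\ell=\mathbb E[\,\cdot\,|\mathcal G_\ell]$, and $x_\pm=\max(\pm x,0)$.
- $N$ is a standard normal variable, with density $\varphi$.
- $\delta_x$ is the Dirac mass at $x$. If $Y$ has law $\lambda$, then $\lambda\oplus g$ is the law of $Y+g$.

## 2. THEORETICAL ASPECTS OF BACKWARD HEDGING

### 2.1. Background and Normalization

Following Rockafellar and Uryasev (2000) and Bardou et al. (2016), the conditional CVaR is
$$\rho_\ell(Y)=\operatorname*{ess\,inf}_{\xi}\big\{\xi+p^{-1}\mathbb E_\ell(Y-\xi)_+\big\},$$
where $\xi$ ranges over $\mathcal G_\ell$-measurable variables. It is conditionally coherent, and $|\rho_\ell(Y)-\rho_\ell(Y')|\le p^{-1}\mathbb E_\ell|Y-Y'|$. If $\mathbb E_\ell Y=0$, then
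$$\tfrac12\mathbb E_\ell|Y|\le\rho_\ell(Y)\le\tfrac1{2p}\mathbb E_\ell|Y|.\tag{2.1}$$
The upper bound comes from $\xi=0$. The lower bound follows from $p\le1/2$ and
$$\xi+2\mathbb E_\ell(Y-\xi)_+=\mathbb E_\ell|Y-\xi|\ge\tfrac12\mathbb E_\ell|Y|.$$

Put $v=(e^{\sigma^2T/M}-1)^{1/2}$ and $Z_\ell=\Delta X_\ell/(vX_{t_{\ell-1}})$. We describe positions by $s_\ell=vX_{t_{\ell-1}}\theta_\ell$, so that $\theta_\ell\Delta X_\ell=s_\ell Z_\ell$. The $Z_\ell$ are i.i.d. copies of a variable $Z$ with a density $f$. As $M\to\infty$, we have $f\to\varphi$ pointwise and $\mathbb EZ^4\to3$. By Scheffé's lemma, for each $\varepsilon>0$ and all large $M$,
$$\mathbb EZ=0,\qquad\mathbb EZ^2=1,\qquad\int(1+z^4)|f-\varphi|\,dz\le\varepsilon.\tag{2.2}$$

Let $U_\ell$ be the image of the Brownian bridge midpoint on $[t_{\ell-1},t_\ell]$ under its own distribution function. Then $U_\ell$ is uniform and $\mathcal G_\ell$-measurable, and $U_\ell$, $Z_\ell$, $\mathcal G_{\ell-1}$ are independent. Both $U_\ell$ and $Z_\ell$ are continuous functions of the price path.

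We will use two direct consequences of (1.2). For $b>0$, the backward hedges of $a+bL$ are $b$ times those of $L$. The recursion is also *local*: on an event of $\mathcal G_k$, the conditions on $\theta_{k+1},\dots,\theta_M$ involve only the restriction of $L$ to that event.

### 2.2. General Properties

For a backward hedge, we write $R_\ell=L-\sum_{k>\ell}s_kZ_k$. The hedged loss is $R_0$.

PROPOSITION 2.1. *Fix $M$ and let $0\le L\le1$.*

*(i) Backward hedges exist. Their positions $s_\ell$ are bounded by a constant independent of $L$, and $\mathrm{CVaR}_\alpha(R_0)\le p^{-M}$.*

*(ii) Suppose that (1.2) determines $s_{k+1},\dots,s_M$ uniquely. If $0\le L^j\le1$ and $L^j\to L$ in $L^1$, then $R^j_k\to R_k$ in $L^1$, for any choice of backward hedges of the $L^j$.*

*Proof.* (i) Let $L_\ell=\mathbb E_\ell L$ and $d_\ell=\|\rho_\ell(R_\ell)-L_\ell\|_\infty$, so that $d_M=0$. Suppose that the positions after $\ell$ are bounded. Then $\mathbb E_\ell R_\ell=L_\ell$, and (2.1) gives $\mathbb E_{\ell-1}|R_\ell-L_\ell|\le2d_\ell$. Consider the convex function
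$$s\mapsto\rho_{\ell-1}(R_\ell-sZ_\ell)-L_{\ell-1}.$$
By (2.1), it is at least $\frac12|s|\,\mathbb E|Z|-d_\ell-\frac12$. By subadditivity and (2.1), its value at $0$ is at most $d_\ell/p+1$. Its minimizers therefore form a nonempty, uniformly bounded interval, whose left endpoint is a measurable selection. Moreover, $d_{\ell-1}\le d_\ell/p+1$. Thus
$$\mathrm{CVaR}_\alpha(R_0)\le1+\sum_{i=0}^{M-1}p^{-i}\le p^{-M}.$$

(ii) Suppose that $R_\ell^j\to R_\ell$ in $L^1$ for some $\ell>k$. Every subsequence has a further subsequence along which $\mathbb E_{\ell-1}|R^j_\ell-R_\ell|\to0$ a.s. Along it, the objective functions converge uniformly in $s$, so their bounded minimizers converge a.s. to the unique minimizer $s_\ell$. Dominated convergence gives $R^j_{\ell-1}\to R_{\ell-1}$ in $L^1$. □

PROPOSITION 2.2. *For $L\in L^2(\mathcal F_T)$, the loss left by any M.D.H. converges to $\mathbb EL$ in $L^2$ as $M\to\infty$. In particular, its CVaR tends to $\mathbb EL$.*

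*Proof.* Write $\mathbb E_\ell L-\mathbb E_{\ell-1}L=\bar s_\ell Z_\ell+\zeta_\ell$, where $\bar s_\ell$ is predictable and $\mathbb E_{\ell-1}[\zeta_\ell Z_\ell]=0$. Then $\sum_\ell\mathbb E\zeta_\ell^2$ is the squared $L^2$ distance from $L-\mathbb EL$ to the discrete stochastic integrals. It tends to $0$ by martingale representation and approximation of the integrand.

The M.D.H. position $s_\ell$ does at least as well as $\bar s_\ell$, so (2.1) gives
$$\mathbb E_{\ell-1}|\zeta_\ell-(s_\ell-\bar s_\ell)Z_\ell|\le p^{-1}\mathbb E_{\ell-1}|\zeta_\ell|.$$
Hence $|s_\ell-\bar s_\ell|\,\mathbb E|Z|\le(1+p^{-1})\mathbb E_{\ell-1}|\zeta_\ell|$. Since $\mathbb E|Z|\to\sqrt{2/\pi}$, we obtain $\sum_\ell\mathbb E(s_\ell-\bar s_\ell)^2\to0$. Orthogonality of martingale increments concludes the proof. □

### 2.3. Main Results

THEOREM 2.3. *Let $\alpha\in[0.95,1)$. There exist $c>0$ and a claim $L\in[0,1]$, which is a continuous functional of $(X_t)_{t\le T}$ for the uniform norm, with the following property. For all sufficiently large $M$, every backward hedge $\theta$ of $L$ satisfies*
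$$e^{cM}\le\mathrm{CVaR}_\alpha\Big(L-\sum_{\ell=1}^M\theta_\ell\Delta X_\ell\Big)\le(1-\alpha)^{-M}.$$

THEOREM 2.4. *Let $\alpha\in[0.95,1)$ and $0<T'<T$. There exists $c>0$ such that the following holds for all sufficiently large $M$. Let $L$ be $\mathcal F_{T'}$-measurable with $|L|\le1$, and let $\vartheta$ be any predictable strategy with $|\vartheta_\ell|X_{t_{\ell-1}}\le e^{cM}$. Then there is an $\mathcal F_T$-measurable claim $L'$ with $|L'-L|\le e^{-cM}$, every backward hedge $\theta$ of which satisfies*
$$\mathbb P\big(\theta_\ell=\vartheta_\ell\text{ for all }\ell\text{ with }t_\ell\le T'\big)\ge1-e^{-cM}.$$

## 3. CONSTRUCTION OF DISTANT ATOMS

In this section we use only (2.2), where $\varepsilon$ is sufficiently small in terms of $p$. In particular, $\mathbb EZ^4\le4$.

### 3.1. Attainable Laws

A *scheme* of length $n$ and size $B$ is a Borel claim
$$K=F(U_0,Z_1,U_1,\dots,Z_n,U_n),\qquad|K|\le B,$$
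whose backward hedge is unique. Here $U_0$ is an independent uniform variable, known at the initial date. Let $\mathcal A_n^B(x)$ be the set of laws of $R-x$, where $R$ is the hedged loss of such a scheme. We omit $B$ when it is fixed.

Four elementary properties will be used without comment.

- $\mathcal A_n(x)$ is convex, since $U_0$ can select a scheme.
- $\mathcal A_n(x)\subset\mathcal A_{n+1}(x)$, since a claim that is already known has the unique hedge $0$.
- $\delta_{-x}\in\mathcal A_n(x)$, by taking $K=0$.
- If $\lambda\in\mathcal A_n(x)$, then $\lambda\oplus g\in\mathcal A_n(x-g)$.

Families of schemes are always understood to be jointly Borel in their parameter. All the constructions below preserve this property.

For a law $\lambda$, define its *atom*, *upper mass*, and *slack* by
$$a(\lambda)=\lambda(\{0\}),\qquad u(\lambda)=\lambda((0,\infty)),\qquad \mathrm{sl}(\lambda)=\min\{p-u(\lambda),\ a(\lambda)+u(\lambda)-p\}.$$
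The slack is concave in $\lambda$ and is at least $-1$. It is positive when the level $\alpha$ falls strictly inside an atom at $0$.

Part (a) of the next lemma is the usual subgradient condition of quantile regression (Koenker and Bassett 1978).

LEMMA 3.1. *There is an absolute constant $c_0>0$ with the following property. Let $Y$ be integrable, with conditional law $\lambda_z$ given $Z=z$. Then $s\mapsto\mathrm{CVaR}_\alpha(Y-sZ)$ has its unique minimum at $0$ under either of these conditions.*

*(a) There is a Borel function $q$ with $\mathbb Eq(Z)=p$, $\mathbb E[Zq(Z)]=0$, and*
$$u(\lambda_z)\le q(z)\le u(\lambda_z)+a(\lambda_z),$$
*where both inequalities are strict on a set of positive probability.*

*(b) For some $c>0$, we have $\mathrm{sl}(\lambda_z)\ge c$ for $z\in[1,2]$, and $\mathbb E[(1+|Z|)\,\mathrm{sl}(\lambda_Z)_-]\le c_0c$.*

*Proof.* Under (a), choose $H=\mathbf 1_{\{Y>0\}}+h(Z)\mathbf 1_{\{Y=0\}}$ with $0\le h\le1$ and $\mathbb E[H|Z]=q(Z)$. For all $(\xi,s)$,
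$$p\xi+\mathbb E(Y-sZ-\xi)_+\ge p\xi+\mathbb E[H(Y-sZ-\xi)]=\mathbb EY_+,$$
with equality at $(0,0)$. Equality forces $sZ+\xi=0$ on $\{Y=0,\ 0<h(Z)<1\}$. This event has positive probability and $Z$ has a density, so $s=\xi=0$.

Under (b), let $q_0(z)$ be the point of $[u(\lambda_z),u(\lambda_z)+a(\lambda_z)]$ closest to $p$. Then $|q_0(z)-p|=\mathrm{sl}(\lambda_z)_-$, so $q_0$ satisfies the two moment equations up to errors of at most $c_0c$. By (2.2), the Gram matrix of $(1,Z)$ on $\{1\le Z\le2\}$ has an inverse bounded by an absolute constant. We can therefore remove both errors by adding an affine function on $[1,2]$. If $c_0$ is small, this correction is less than $c$ in absolute value, and (a) holds. □

The lemma yields the following **step rule**.

> If $\lambda_z\in\mathcal A_n(x+sz)$ for all $z$, and (a) or (b) holds, then $\mathbb E\lambda_Z\in\mathcal A_{n+1}(x)$.

To see this, add one period at the beginning. After observing $Z_1=z$, use the scheme for $\lambda_z$, with $U_1$ as its initial uniform variable. If $R'$ is the hedged loss of that scheme, then $Y=R'-sZ_1-x$ has conditional law $\lambda_z$. By Lemma 3.1, the unique first position is $s$. The new hedged loss is then $x+Y$.

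### 3.2. Moving Along an Interval

Many small steps can imitate a martingale step with two outcomes.

LEMMA 3.2. *Let $c,r>0$ and $0<x_+-x_-\le1$. There is an integer $m$, depending only on $c,r,x_\pm,\varepsilon$, with the following property. Suppose that $\kappa_y\in\mathcal A_n(y)$ and $\mathrm{sl}(\kappa_y)\ge c$ for $y\in I=[x_--r,x_++r]$. Set $\kappa_y=\delta_{-y}$ for $y\notin I$. Then, for each $x\in[x_-,x_+]$, there is a random variable $S$ such that $\mathbb E\kappa_S\in\mathcal A_{n+m}(x)$ and*
$$\mathbb P(x_--r\le S\le x_-)\ge\frac{x_+-x}{x_+-x_-}-\varepsilon,\qquad
\mathbb P(x_+\le S\le x_++r)\ge\frac{x-x_-}{x_+-x_-}-\varepsilon.$$

Here and below, $x_-$ and $x_+$ denote the endpoints of an interval.

*Proof.* Take $\tau>0$ small and $m=\lceil\tau^{-3}\rceil$. Let $(S_k)$ be the walk with increments $\tau Z_k$, started at $x$ and stopped as soon as it is outside $(x_-,x_+)$. Put $S=S_m$.

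The overshoot is at most $J=\tau\max_{k\le m}|Z_k|$, and $\mathbb EJ^4\le4m\tau^4\le8\tau$. Moreover,
$$m\tau^2\,\mathbb P(x_-<S<x_+)\le\mathbb E(S-x)^2\le\mathbb E(1+J)^2.$$
Thus both the overshoot and the probability of not exiting vanish as $\tau\to0$, uniformly in $x$ and $f$. Together with $\mathbb ES=x$, this gives the two probability bounds.

Let $\Lambda_k(y)=\mathbb E[\kappa_S\,|\,S_k=y]$. From any $y\in I$, the walk ends outside $I$ with probability at most $8\tau/r^4$. Hence $\mathrm{sl}(\Lambda_k(y))\ge c/2$ on $I$ when $\tau$ is small.

We show by backward induction that $\Lambda_k(y)\in\mathcal A_{n+m-k}(y)$. If $k=m$ or $y\notin(x_-,x_+)$, then $\Lambda_k(y)=\kappa_y$. Otherwise, $\Lambda_k(y)=\mathbb E\Lambda_{k+1}(y+\tau Z)$, and the laws being averaged have slack at least $c/2$ whenever $|Z|\le r/\tau$. Since $\mathbb E[(1+|Z|);|Z|>r/\tau]\to0$ uniformly in $f$, the step rule applies with condition (b). □

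### 3.3. Amplification

Let $\psi$ be equal to $0$ on $(-\infty,-9/10]$, equal to $1$ on $[-5/6,\infty)$, and affine in between. It is nondecreasing and $15$-Lipschitz. The linear functional
$$D(\lambda)=\tfrac1{10}a(\lambda)-\int_{y\ne0}\psi(y)\,\lambda(dy)$$
measures how well the atom at $0$ is separated from the rest of the law.

We say that $\mathcal P(n,B)$ holds if there are families $\lambda_x\in\mathcal A^B_n(x)$, $0\le x\le1$, and $\nu_x\in\mathcal A_n^B(x)$, $|x|\le\varepsilon^3$, such that
$$a(\lambda_x)\ge3.5p,\qquad u(\lambda_x)\le p/200,\qquad D(\lambda_x)\ge0,\tag{3.1}$$
$$a(\lambda_x)\ge1-\sqrt\varepsilon\quad\text{for }x\le\varepsilon,\tag{3.2}$$
$$\mathrm{sl}(\nu_x)\ge p/20,\qquad a(\nu_x)\ge1-\varepsilon^{-2}|x|^{1/2}.\tag{3.3}$$

PROPOSITION 3.3. *For every sufficiently small $\varepsilon$, there is an integer $m'=m'(p,\varepsilon)$ such that $\mathcal P(n,B)$ implies $\mathcal P(n+m',B/(1+\varepsilon))$.*

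The proof is in the Appendix. Its main task is to place an atom slightly beyond the current reach $1$. We first build laws whose quantile stays within reach, but which put a mass comparable to $p$ beyond it. One large position then combines them with laws whose atom is within reach. The two contributions can be balanced so that condition (a) holds at the new, more distant atom. The family $\nu$ allows a path that has passed its target to return to it.

THEOREM 3.4. *For every sufficiently small $\varepsilon$, there are $\gamma>0$ and $n_0$, depending only on $p$ and $\varepsilon$, such that the following holds under (2.2). For $n\ge n_0$ and $|x|\le e^{\gamma n}$, there is a scheme of length $n$ and size $1$, Borel in $x$, whose hedged loss satisfies $\mathbb P(R=x)\ge1-\varepsilon$.*

*Proof.* The constant claims $K=x$ give $\mathcal P(0,1)$, with $\lambda_x=\nu_x=\delta_0$. Hence $\mathcal P(n,B_n)$ holds with $B_n=(1+\varepsilon)^{-\lfloor n/m'\rfloor}$. By (3.3), $a(\nu_x)\ge1-\varepsilon$ for $|x|\le\varepsilon^6$. Divide these schemes by $B_n$, and take $0<\gamma<\log(1+\varepsilon)/m'$. □

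## 4. APPLICATION TO THE BLACK–SCHOLES MODEL

Fix $\varepsilon\le p/4$ as in Theorem 3.4, and take $M$ large enough for (2.2) to hold. A scheme of length $n$ is placed on the last $n$ periods, with $U_{M-n}$ as its initial uniform variable.

### 4.1. Proof of Theorem 2.3

Let $n=\lfloor M/2\rfloor$, $k=M-n$, and $x_M=e^{\gamma n}$. Take the scheme of Theorem 3.4 for $x_M$, and let $R$ be its hedged loss. For large $M$, the variable $R$ is independent of $\mathcal F_{T/3}$.

Approximate the claim of this scheme in $L^1$ by a continuous function $K_M$ of $(U_k,Z_{k+1},\dots,U_M)$, with $|K_M|\le1$. By Proposition 2.1(ii), we can do so closely enough that every backward hedge of $K_M$ on the last $n$ periods leaves a loss $\tilde R$ with $\mathbb E|\tilde R-R|\le1$.

Choose disjoint open intervals $I_M$, $M\ge2$, with $\mathbb P(X_{T/3}\in I_M)=M^{-2}$. Choose continuous functions $0\le\chi_M\le1$, supported in $I_M$, such that $E_M=\{\chi_M(X_{T/3})=1\}$ has probability at least $1/(2M^2)$. For a large $M_0$, set
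$$L=\frac12+\sum_{M\ge M_0}\frac{\chi_M(X_{T/3})\,K_M}{2M}.$$
The terms have disjoint supports and their uniform norms tend to zero. Thus $L$ is continuous and takes its values in $[0,1]$.

Let $H$ be the loss left by any backward hedge of $L$ with $M$ dates. On $E_M\in\mathcal G_k$, we have $L=\frac12+K_M/(2M)$. By locality,
$$H-\mathbb E_kH=\frac{\tilde R-\mathbb E_kK_M}{2M}\quad\text{on }E_M,$$
for some $\tilde R$ as above. Now $\mathbb EH=\mathbb EL\ge0$ and $\mathbb E|H-\mathbb E_kH|\le2\mathbb E|H-\mathbb EH|$. Therefore (2.1) gives
$$\mathrm{CVaR}_\alpha(H)\ge\frac14\mathbb E|H-\mathbb E_kH|\ge\frac{\mathbb P(E_M)\,\mathbb E|R|-2}{8M}\ge\frac1{8M}\Big(\frac{x_M}{4M^2}-2\Big).$$
For any $c<\gamma/2$, this exceeds $e^{cM}$ when $M$ is large. The upper bound is Proposition 2.1(i). □

### 4.2. Proof of Theorem 2.4

Put $k=\lceil MT'/T\rceil+1$, $n=M-k$, and $c=\gamma(1-T'/T)/5$. Define
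$$\Omega_\ell=\{|Z_j|\le e^{cM}\text{ for all }j\le\ell\},\qquad x=\sum_{j\le k}\vartheta_j\Delta X_j-L.$$
For large $M$, we have $v\le1$, so that on $\Omega_k$
$$|x|\le Me^{2cM}+1\le e^{\gamma n-cM}.$$
After scaling, Theorem 3.4 gives a scheme $K_x$ of size $e^{-cM}$ whose hedged loss $R_x$ equals $x$ with probability at least $1-\varepsilon$. The parameter $x$ is $\mathcal G_{k-1}\vee\sigma(Z_k)$-measurable, hence independent of the variables used by the scheme. Set $L'=L+\mathbf 1_{\Omega_k}K_x$.

Let $\theta$ be a backward hedge of $L'$. On $\Omega_k$, its last $n$ positions are those of the scheme, by locality. We prove by backward induction on $\ell\le k$ that $\theta_\ell=\vartheta_\ell$ on $\Omega_{\ell-1}$. If this holds for the indices $\ell+1,\dots,k$, then
$$Y=L'-\sum_{j\le\ell}\vartheta_j\Delta X_j-\sum_{j>\ell}\theta_j\Delta X_j$$
equals $R_x-x$ on $\Omega_k$. By Chebyshev's inequality, on $\Omega_\ell$ we have
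$$\mathbb P(Y=0\,|\,\mathcal G_{\ell-1},Z_\ell)\ge1-\varepsilon-Me^{-2cM}\ge1-p/2.$$
Thus, on $\Omega_{\ell-1}$, the conditional law of $Y$ has slack at least $p/2$ whenever $|Z_\ell|\le e^{cM}$. For large $M$, Lemma 3.1(b) applies conditionally on $\mathcal G_{\ell-1}$ and gives $\theta_\ell=\vartheta_\ell$.

Finally, $\mathbb P(\Omega_k^c)\le Me^{-2cM}\le e^{-cM}$. □

## APPENDIX

### A.1. Proof of Proposition 3.3

Assume $\mathcal P(n,B)$ and write $A=3.5p$. From (3.1),
$$\mathrm{sl}(\lambda_x)\ge p/2,\qquad\int\psi\,d\lambda_x\le1.1\,a(\lambda_x).\tag{A.1}$$
The functionals $a,u,D$ are linear and bounded by $1$ in absolute value. The letter $C$ denotes absolute constants. We apply Lemma 3.2 three times, and $m$ is the largest of the three resulting integers. All smallness requirements on $\varepsilon$ depend only on $p$.

**Step 1: targets within reach.** For $0\le y\le1$, there is $\mu_y\in\mathcal A_{n+m}(y)$ with
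$$a(\mu_y)\ge1-y+Ay-C\varepsilon,\qquad u(\mu_y)\le\frac{py}{200}+C\varepsilon,\qquad D(\mu_y)\ge\frac{1-y}{10}-C\varepsilon.\tag{A.2}$$

For $y\le\varepsilon^6$, take $\nu_y$, whose atom is at least $1-\varepsilon$. For $y\ge1-\varepsilon$, take $\lambda_y$. In between, apply Lemma 3.2 on $[\varepsilon^6,1-\varepsilon]$ with $r=\varepsilon^6$. Use $\kappa=\nu$ on $[0,\varepsilon^6]$ and $\kappa=\lambda$ on the rest of $I$. The lower and upper exits have probabilities within $C\varepsilon$ of $1-y$ and $y$, which gives (A.2).

**Step 2: targets beyond reach.** For $0<t\le4/5$, there is $\mu_{1+t}\in\mathcal A_{n+m}(1+t)$ with
$$a(\mu_{1+t})\ge\frac{10p}{11}\Big(1-\frac{6t}5\Big)-C\varepsilon,\qquad u(\mu_{1+t})\le\frac p{700}+C\varepsilon,\qquad D(\mu_{1+t})\ge-1.32\,pt-C\varepsilon.\tag{A.3}$$

Let $g=5/6$. We keep the quantile at distance $g$ below the target. For $y\in[\frac16-\varepsilon,\frac16]$, set
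$$\kappa_y=(1-\varepsilon)\big[w(\lambda_{y+g}\oplus g)+(1-w)\delta_{-y}\big]+\varepsilon\lambda_y,\qquad w=\frac p{\lambda_{y+g}((-g,\infty))}\le\frac27.$$
The law in brackets has upper mass exactly $p$, hence slack $0$. For $y\in(\frac16,1]$, set
$$\kappa_y=w'\lambda_y+(1-w')\delta_{-y},\qquad w'=\frac{(1+\varepsilon)p}{a(\lambda_y)}\le\frac27(1+\varepsilon).$$
In both cases, $\kappa_y\in\mathcal A_n(y)$ and $\mathrm{sl}(\kappa_y)\ge\varepsilon p/2$. Apply Lemma 3.2 on $[\frac16,1-\varepsilon]$, with $r=\varepsilon$ and starting point $\frac16+t$. Put $\mu_{1+t}=(\mathbb E\kappa_S)\oplus(-g)$.

At the lower exit, $\kappa_S\oplus(-g)$ is within $\varepsilon$ in total variation of $w\lambda_{S+g}+(1-w)\delta_{-S-g}$. Since $\psi(-S-g)=0$, (3.1) and (A.1) show that this last law satisfies
$$a\ge p/1.1,\qquad u\le p/700,\qquad D\ge0.$$
At the upper exit, the monotonicity of $\psi$ and (A.1) show that $\kappa_S\oplus(-g)$ satisfies
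$$u\le(1+\varepsilon)p/700,\qquad D\ge-w'\!\int\psi\,d\lambda_S\ge-1.1(1+\varepsilon)p.$$
The two exits have probabilities within $C\varepsilon$ of $1-6t/5$ and $6t/5$. This proves (A.3).

We complete the family by setting $\mu_y=\delta_{-y}$ for $y<0$ and for $y>9/5$. The bounds on $u$ and $D$ in (A.3) then hold for all $t>0$.

**Step 3: extending the reach.** Let $s=5p\le1/4$ and $|x-1|\le\eta$, where $\eta$ is chosen below. We will apply the step rule to the laws $\mu_{x+sz}$. Put
$$\lambda'_x=\mathbb E\mu_{x+sZ},\qquad z'=z+(x-1)/s,$$
so that $x+sz=1+sz'$.

In this step, $o(1)$ denotes a quantity that tends to $0$ as $(\eta,\varepsilon)\to0$ for fixed $p$, uniformly in all other data. The density of $Z+(x-1)/s$ is within $o(1)$ of $\varphi$ in $L^1((1+|z|)dz)$. We may therefore integrate the explicit bounds (A.2) and (A.3) against $\varphi$, at a cost of $o(1)$.

The region $x+sz<0$ contributes little. Indeed, $1/s\ge4$ and $t\varphi(t)$ decreases on $[4,\infty)$, so
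$$\mathbb E[|N|;N<-1/s]=\varphi(1/s)\le20\varphi(4)p<0.0028p,\qquad\mathbb P(N<-1/s)<0.0007p.\tag{A.4}$$

Let $h_1=\mathbf 1_{[-0.6,0]}$ and $h_2(z)=(1-0.3z)\mathbf 1_{(0,3]}(z)$. To within $10^{-4}$ in each entry,
$$\begin{pmatrix}\mathbb Eh_1(N)&\mathbb Eh_2(N)\\ \mathbb E[Nh_1(N)]&\mathbb E[Nh_2(N)]\end{pmatrix}=\begin{pmatrix}0.2257&0.3803\\-0.0657&0.2489\end{pmatrix}.\tag{A.5}$$
Since $6s/5\le0.3$ and $3s\le4/5$, (A.2) and (A.3) imply
$$a(\mu_{x+sz})\ge3.5p\,h_1(z')+\tfrac{10}{11}p\,h_2(z')-C\varepsilon.\tag{A.6}$$

We also have $\mathbb P(-4<N<0)>0.499$, $\mathbb E[|N|;-4<N<0]>0.398$, $\mathbb EN_+<0.4$, and $1-A\ge0.825$. Integrating (A.2) and (A.3) gives, up to $o(1)$,
$$\begin{aligned}
a(\lambda'_x)&\ge\big(3.5\cdot0.499+0.825\cdot5\cdot0.398+\tfrac{10}{11}\cdot0.38\big)p>3.7p,\\
u(\lambda'_x)&\le\big(\tfrac1{400}+\tfrac1{1400}+0.0007\big)p<0.004p,\\
D(\lambda'_x)&\ge5p\,(0.0398-1.32\cdot0.05\cdot0.4)-0.0007p>0.06p.
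\end{aligned}\tag{A.7}$$

It remains to verify condition (a) of Lemma 3.1. We look for $q$ in the form
$$q(z)=u(\mu_{x+sz})+p\beta_1h_1(z')+p\beta_2h_2(z').$$
The two moment equations form a linear system in $(\beta_1,\beta_2)$. Its matrix is (A.5) up to $o(1)$. Its right-hand side is $(1-b_0,-b_1)$, where
$$b_0=p^{-1}\mathbb E\,u(\mu_{x+sZ}),\qquad b_1=p^{-1}\mathbb E[Z\,u(\mu_{x+sZ})].$$
For small $\eta$ and $\varepsilon$, (A.2)–(A.4) give $0\le b_0\le0.005$ and $|b_1|\le0.007$. The determinant of (A.5) lies in $(0.081,0.082)$, and Cramer's rule yields
$$2.9<\beta_1<3.2,\qquad0.75<\beta_2<0.85.$$
Compare these values with (A.6), noting that $h_2\ge0.1$ on $(0,3]$. For small $\varepsilon$, the difference $q(z)-u(\mu_{x+sz})$ lies strictly between $0$ and $a(\mu_{x+sz})$ when $z'\in[-0.6,3]$. It vanishes otherwise. Hence (a) holds, and $\lambda'_x\in\mathcal A_{n+m+1}(x)$.

Now fix $\eta=\eta(p)>0$ so small that these conclusions hold for all small $\varepsilon$, with the errors in (A.7) below $0.001p$. For $0\le x<1-\eta$, put $\lambda'_x=\mu_x$. By (A.2) and (A.7), for small $\varepsilon$,
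$$a(\lambda'_x)\ge A,\qquad u(\lambda'_x)\le p/200,\qquad D(\lambda'_x)\ge15\varepsilon\qquad(0\le x\le1+\eta).\tag{A.8}$$
Moreover, $a(\lambda_x')\ge1-\sqrt\varepsilon$ for $x\le2\varepsilon$.

**Step 4: small targets of either sign.** We first build a law with almost all of its lower mass $1-p$ below $-\varepsilon^2$. For $y\in[0,3\varepsilon/4]$, let
$$\kappa_y=w\lambda_y+(1-w)\delta_{-y},\qquad w=p+2\sqrt\varepsilon.$$
By (3.1) and (3.2), we have $a(\kappa_y)\ge p+\sqrt\varepsilon$ and $\mathrm{sl}(\kappa_y)\ge\sqrt\varepsilon$. Apply Lemma 3.2 on $[\varepsilon/4,\varepsilon/2]$, with $r=\varepsilon/4$ and starting point $x_0=\varepsilon/2-\varepsilon^2$. Put
$$\omega=(\mathbb E\kappa_S)\oplus x_0\in\mathcal A_{n+m}(0).$$
The upper exit has probability at least $1-5\varepsilon$, and there $x_0-S\le-\varepsilon^2$. Thus
$$\omega((-\varepsilon^2,\infty))\le p+3\sqrt\varepsilon,\qquad\omega([0,\infty))\ge(1-5\varepsilon)(p+\sqrt\varepsilon)\ge p.$$
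Consequently, for $y\in[-\varepsilon^2,0)$, the law $\omega\oplus(-y)\in\mathcal A_{n+m}(y)$ has slack at least $-3\sqrt\varepsilon$.

For $2\varepsilon^4<|x|\le2\varepsilon^3$, take $s=2\varepsilon^3$. At $y=x+sz$, use the law
$$\lambda_y\ \text{ if }y\in[0,1],\qquad\omega\oplus(-y)\ \text{ if }y\in[-\varepsilon^2,0),\qquad\delta_{-y}\ \text{ otherwise}.$$
The first case includes all $z\in[1,2]$, and the last requires $|z|\ge1/(2\varepsilon)-1$. The expectation in condition (b) is therefore at most $C\sqrt\varepsilon$, and the step rule applies with $c=p/2$. It gives $\nu'_x\in\mathcal A_{n+m+1}(x)$. Since $\mathbb P(1\le N\le2)>0.13$, concavity yields
$$\mathrm{sl}(\nu'_x)\ge\tfrac p2\,\mathbb P(1\le Z\le2)-C\sqrt\varepsilon\ge p/20.$$

**Step 5: very small targets.** As $b\to0$, we have $\mathbb E|1+bN|^{1/2}=1-b^2/8+o(b^2)$. Fix an absolute constant $b\in(0,1)$ for which this expectation is less than $1$. For small $\varepsilon$, (2.2) gives
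$$\mathbb E|1+bZ|^{1/2}\le(1+\varepsilon)^{-1/2}.$$

For $|x|\le2\varepsilon^4$, take $s=bx$. At $y=x(1+bz)$, use $\nu_y$ if $|y|\le\varepsilon^3$, and $\delta_{-y}$ otherwise. The second case again requires $|z|\ge1/(2\varepsilon)-1$. The step rule applies with condition (b) and $c=p/20$, and gives $\nu'_x\in\mathcal A_{n+1}(x)$.

Every law used satisfies $1-a\le\varepsilon^{-2}|y|^{1/2}$. Hence
$$a(\nu'_x)\ge1-\varepsilon^{-2}\big|x/(1+\varepsilon)\big|^{1/2}.\tag{A.9}$$
This bound also holds for the laws of Step 4, for which its right-hand side is negative.

On the event $\{|1+bZ|\le p^2/8\}$, the law used has atom at least $1-p/2$, and hence slack at least $p/2$. For small $\varepsilon$, this event has probability at least some $\pi_0(p)>0$. By concavity,
$$\mathrm{sl}(\nu'_x)\ge\frac p{20}+\frac{9p}{20}\pi_0(p)-C\varepsilon\ge\frac p{20}.$$

**Step 6: rescaling.** Take $\varepsilon\le\eta$. Divide by $1+\varepsilon$ the schemes that give $\lambda'_{(1+\varepsilon)x}$ for $0\le x\le1$, and those that give $\nu'_{(1+\varepsilon)x}$ for $|x|\le\varepsilon^3$. The new schemes have size $B/(1+\varepsilon)$.

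This operation leaves $a$, $u$, and $\mathrm{sl}$ unchanged, and changes $D$ by at most $15\varepsilon$. Step 3 therefore gives (3.1) and (3.2), while Steps 4 and 5 give (3.3). This proves $\mathcal P(n+m+1,B/(1+\varepsilon))$, and we take $m'=m+1$. □
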